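# Sharp problem-dependent regret bounds for online learning with feedback graphs and many arms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the stochastic multi-armed bandit problem with an undirected feedback graph when the number of arms may grow with the horizon. Hu, Mehta and Pan (2019) bounded the regret per clique by a logarithm of the horizon plus a logarithm of the degree. We determine exactly how horizon and clique size combine. We prove finite-time bounds for KL-UCB-N and TS-N on every graph, and a lower bound that strengthens the Graves–Lai bound. On disjoint cliques, KL-UCB-N is optimal within a factor $1+o(1)$, while TS-N loses optimality above an explicit clique size. For small gaps, the lower bound is tight on every graph.

## 1 INTRODUCTION

In a stochastic multi-armed bandit, a learner pulls one of $K$ arms in each of $T$ rounds and competes with the best arm. To fix ideas, let one Bernoulli arm have mean $1/2+\Delta$ and all others mean $1/2$, with $\Delta$ small. Each sub-optimal arm then costs regret of about $\ln T/(2\Delta)$.

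With a feedback graph, a pull also reveals the rewards of neighboring arms. Hu, Mehta and Pan (2019) showed that their algorithm UCB-NE pays at most about $(8\ln T+2\ln D_C)/\Delta$ for each clique $C$ of a clique covering, where $D_C$ is the largest neighborhood size in $C$. They proved a bound of the same type for the Thompson Sampling algorithm TS-N.

The second logarithm is usually treated as a constant term. Yet side observations matter most when there are too many arms to pull each one, and then this term is of leading order. We show that the exact price of an isolated sub-optimal clique in the example above is
$$(1+o(1))\,\frac{\big(\sqrt{\ln T}+\sqrt{\ln|C|}\big)^2}{2\Delta}.$$
For $|C|=T$, this is four times the classical asymptotic lower bound.

Our contributions are the following.

1. We bound the regret of KL-UCB-N on every undirected graph (Theorem 1). The algorithm needs neither the horizon nor the graph. The bound improves both the clique covering bound of Hu, Mehta and Pan and the later independent set bound of Mehta (2023).
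2. We give a corresponding bound for TS-N (Theorem 2). It changes form at a critical clique size, and this change is real (Proposition 1).
3. We prove a lower bound for every graph that allows up to $\exp(T^{o(1)})$ arms (Theorem 3). On disjoint cliques we find the optimal regret for general mean rewards, and KL-UCB-N attains it (Theorem 4). On general graphs we match the lower bound when the gaps are small (Theorem 5).

Section 2 sets up the problem and Section 3 reviews earlier work. Sections 4 and 5 treat the two algorithms, Section 6 gives the optimality results, and Section 7 concludes. Complete proofs are in Appendix A.

## 2 STOCHASTIC BANDITS WITH UNDIRECTED FEEDBACK GRAPHS

The arms $1,\dots,K$, with $K\ge2$, are the vertices of a fixed undirected graph with independence number $\alpha$. The set $\mathcal N_i$ consists of $i$ and its neighbors. Reward vectors lie in $[0,1]^K$ and are i.i.d. across rounds. Their coordinates may be dependent, except in Section 6. Pulling $I_t$ reveals the rewards of the arms in $\mathcal N_{I_t}$.

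Arm $i$ has mean $\mu_i$. The best arm is unique, and the analysis calls it arm 1. The gaps are $\Delta_i=\mu_1-\mu_i$, and the regret is $R(T)=\mathbb E\sum_{t\le T}\Delta_{I_t}$. The quantities $\Delta_{\min},\Delta_{\max}$ and, for a clique $C$, the quantities $\Delta_C^{\min},\Delta_C^{\max},\mu_C^{\max}$ are extremes over sub-optimal arms.

Let $O_i(t)$ count the observations of arm $i$ before round $t$. The successive observations of one arm are i.i.d., and we extend them to an infinite sequence. The average of the first $s$ is $\hat\mu_{i,s}$.

With $I$ ranging over independent sets of sub-optimal arms, define
$$H=\max_I\sum_{i\in I}\frac1{\Delta_i},\qquad \Lambda(u)=\int_0^\infty\max_I\sum_{i\in I}\Delta_i\mathbf 1\{u_i>s\}\,ds .$$

Let $d$ be the Bernoulli KL divergence, and let $d^+(x,y)=d(x,y)\mathbf 1\{x<y\}$. Our central quantity is
$$n(L,z;\mu,y)=\inf_{\mu<x<y}\max\left\{\frac{L}{d(x,y)},\frac{z}{d(x,\mu)}\right\}.\tag{1}$$
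It is the sample size at which a threshold separates mean $y$ from mean $\mu$ with Chernoff error bounds $e^{-L}$ and $e^{-z}$. It is nondecreasing in $L$, $z$ and $\mu$. The definition and Pinsker's inequality give
$$\max\left\{\frac L{d(\mu,y)},\frac z{d(y,\mu)}\right\}\le n(L,z;\mu,y)\le\frac{(\sqrt L+\sqrt z)^2}{2(y-\mu)^2}\le\frac{L+z}{(y-\mu)^2}.\tag{2}$$
If $y-\mu\to0$ with $\mu$ bounded away from 0 and 1, then, uniformly in $L$ and $z$,
$$n(L,z;\mu,y)=(1+o(1))\,\frac{2\mu(1-\mu)(\sqrt L+\sqrt z)^2}{(y-\mu)^2}.\tag{3}$$
We write $n_i(L,z)=n(L,z;\mu_i,\mu_1)$.

## 3 RELATED WORK

Caron et al. (2012) analyzed UCB-N through clique coverings, with an additive term linear in $K$. Hu, Mehta and Pan (2019) reduced that term to a logarithm of the degree for each clique. Their analysis of TS-N also uses an intermediate threshold and the two ratios in (1), but it adds the ratios.

Cohen et al. (2016) gave an elimination algorithm whose regret scales with $\alpha\ln K\ln T$. Lykouris et al. (2020) introduced a layering argument and obtained $O(H\ln(KT)\ln T)$ for UCB-N and TS-N. Mehta (2023) improved this to $O(H\ln(KT)\ln(2\alpha))$, the best independent set bound we know for these algorithms. We use both the layering argument and Mehta's way of summing the layers.

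For fixed $K$, the optimal coefficient of $\ln T$ is the value of a linear program (Graves and Lai, 1997; Buccapatnam et al., 2014). Wu et al. (2015), Atsidakou et al. (2022) and Marinov et al. (2022) gave algorithms that follow this program when the graph is known. Their bounds contain terms at least linear in $K$, so they are uninformative for $K\ge T$. The dependence of the minimax regret on $K$ and on clique sizes was studied, up to constant factors, by Eldowa et al. (2023) and Chen et al. (2024).

The tradeoff (1) between two error exponents goes back to Hoeffding (1965). Our lower bound combines the change of measure of Lai and Robbins (1985) with superadditivity of mutual information, a tool familiar from communication complexity (Bar-Yossef et al., 2004). The optimality of the empirical leader under a permutation prior is an idea of Bahadur (1950).

## 4 KL-UCB-N

### 4.1 ALGORITHM

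KL-UCB-N applies the index of Garivier and Cappé (2011) to all observations. Let $f(t)=\ln(t+2)+4\ln\ln(t+2)$.

**Algorithm 1 (KL-UCB-N).** In each round $t$:

1. Compute $U_i(t)=\max\{q\le1:O_i(t)\,d^+(\hat\mu_{i,O_i(t)},q)\le f(t)\}$ for every arm. An unobserved arm has index 1.
2. Pull an arm with the largest index, breaking ties uniformly at random.
3. Update the counts and averages of all observed arms.

### 4.2 REGRET ANALYSIS

Write $F=f(T)$ and $z(m)=\ln(eFm)$. In Sections 4 and 5, $O(\cdot)$ hides only absolute constants.

**Theorem 1.** For any numbers $m_i\ge1$, put $u_i=n_i(F,z(m_i))$. The regret of KL-UCB-N satisfies
$$R(T)\le\Lambda(u)+2H+\sum_{i\ne1}\frac1{m_i\Delta_i}+O(1).$$

The numbers $m_i$ appear only in the analysis, so they can be optimized.

**Corollary 1.** KL-UCB-N satisfies all of the following.

(a) For every clique covering, with $z_C=z(|C|)$,
$$R(T)\le\sum_{C\ne\{1\}}\left[\min\left\{\Delta_C^{\max}\,n(F,z_C;\mu_C^{\max},\mu_1),\ \frac{(\sqrt F+\sqrt{z_C})^2}{\Delta_C^{\min}}\right\}+\frac3{\Delta_C^{\min}}\right]+O(1).$$

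(b) With $m=H^{-1}\sum_{i\ne1}\Delta_i^{-1}$, which is at most $K$,
$$R(T)\le H(1+\ln\alpha)\big(\sqrt F+\sqrt{z(m)}\big)^2+3H+O(1).$$

(c) If every sub-optimal arm has mean $\mu$ and gap $\Delta$,
$$R(T)\le\alpha\Delta\,n(F,z(K/\alpha);\mu,\mu_1)+3\alpha/\Delta+O(1).$$

We compare these bounds with earlier ones. In the bound for UCB-NE, the coefficient of $\Delta_C^{\max}/(\Delta_C^{\min})^2$ is $8\ln T+2\ln D_C$. By (2), ours is to first order at most $\frac12(\sqrt{\ln T}+\sqrt{\ln|C|})^2$. Part (a) also has the dependence on $1/\Delta_C^{\min}$ that Hu, Mehta and Pan conjectured, and it needs no enlargement of the confidence bounds.

The improvement can exceed any constant factor. Join every arm of a clique of size $m$ to each of $\alpha\ge2$ pairwise non-adjacent arms, and take equal gaps. The bounds of Hu, Mehta and Pan and of Mehta are both $\Omega(\alpha\ln(mT)/\Delta)$. Part (a) gives $O((\alpha\ln T+\ln m)/\Delta)$.

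The proof charges the pulls made before about $u_i$ observations to layers of independent sets. Later pulls are controlled in expectation, arm by arm. It never requires all arms to concentrate at once, which is why $\ln K$ does not appear.

## 5 TS-N

In this section, rewards are Bernoulli with means in $(0,1)$.

### 5.1 ALGORITHM

**Algorithm 2 (TS-N; Tossou et al., 2017; Liu et al., 2018).** In each round $t$:

1. Independently draw $\theta_i(t)\sim\mathrm{Beta}(Q_i+1,O_i(t)-Q_i+1)$, where $Q_i$ counts the observed successes of arm $i$.
2. Pull the arm with the largest draw.
3. Update the counts of all observed arms.

### 5.2 REGRET ANALYSIS

For $0<\mu<y<1$, let $\bar x$ be the unique minimizer of $d(x,\mu)+d(x,y)$. Its logit is the average of the logits of $\mu$ and $y$. Put $\gamma(\mu,y)=d(\bar x,\mu)/d(\bar x,y)$ and
$$\tilde n(L,z;\mu,y)=\begin{cases}n(L,z;\mu,y),&z\le\gamma(\mu,y)L,\\[4pt] \dfrac{L+z}{d(\bar x,\mu)+d(\bar x,y)},&z>\gamma(\mu,y)L.\end{cases}$$

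**Theorem 2.** For any $\epsilon\in(0,1/2]$ and $m_i\ge1$, put $\tilde u_i=\tilde n(F,z(m_i);\mu_i,\mu_1-\epsilon\Delta_i)$. The regret of TS-N satisfies
$$R(T)\le\Lambda(\tilde u)+2H+\sum_{i\ne1}\frac4{m_i\Delta_i}+O\!\left(\frac1{\epsilon^4\Delta_{\min}^3}\right).$$

For $L,z>0$, the infimum in (1) is attained at the point $x^*$ where the two ratios agree. Hence $n=(L+z)/(d(x^*,\mu)+d(x^*,y))$. Moreover, $x^*\le\bar x$ exactly when $z\le\gamma L$. Thus $\tilde n$ is continuous, and $\tilde n>n$ in the second case.

In both cases, Pinsker's inequality gives $\tilde n\le(L+z)/(y-\mu)^2$. The proof of Corollary 1 therefore also gives clique covering and independent set bounds for TS-N. In particular, a clique $C$ contributes at most $2(F+z_C)/((1-\epsilon)^2\Delta_C^{\min})$ to $\Lambda(\tilde u)$.

The second case arises because a very large clique contains many moderately lucky arms. Together they produce large posterior draws more often than the luckiest arm does.

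## 6 OPTIMALITY RESULTS

Consider a sequence of problems indexed by $T$, with independent Bernoulli arms and a unique best arm. Call it *regular* if all means lie in $[\kappa,1-\kappa]$ for some fixed $\kappa>0$, and
$$\frac{\alpha\ln K}{\Delta_{\min}}\le T^{o(1)}.$$
An algorithm, which may know $T$ and the graph, is *consistent* if its regret is at most $T^{o(1)}$ on every regular sequence on the given graphs. KL-UCB-N and TS-N are consistent by Theorems 1 and 2 with $m_i=K$.

All statements in this section concern regular sequences. Constants may depend on $\kappa$, and $L=\ln T$.

### 6.1 A LOWER BOUND FOR EVERY GRAPH

Write $w(\mathcal N_i)=\sum_{j\in\mathcal N_i}w_j$, and define
$$V=\inf\Big\{\sum_j\Delta_jw_j:\ w\ge0,\ \pi>0,\ \sum_{i\ne1}\pi_i\le1,\ w(\mathcal N_i)\ge n_i\big(L,\ln\tfrac1{\pi_i}\big)\ \ \forall i\ne1\Big\}.\tag{4}$$
Replacing $\ln(1/\pi_i)$ by zero gives the Graves–Lai program. The vector $\pi$ shares out a budget of false alarms among the arms.

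**Theorem 3.** Every consistent algorithm has $R(T)\ge(1-o(1))V$.

The idea is that a consistent algorithm must react when an insufficiently observed arm looks good. Each possible reaction makes its pulls informative about that arm. But a short list of sub-optimal pulls has little entropy, so it cannot be informative about too many independent arms.

### 6.2 DISJOINT CLIQUES

Let the graph be a disjoint union of at least two cliques, with arm 1 in $C_1$. Let $\phi_C(s)$ be the expected gap of a uniformly chosen empirical leader of $C$ after $s$ observations. With $\pi$ ranging over positive probability vectors on $C$, define
$$n_C=\inf_\pi\max_{i\in C}n_i\big(L,\ln\tfrac1{\pi_i}\big),\qquad \Phi=\sum_{s\ge0}\phi_{C_1}(s)+\sum_{C\ne C_1}\ \sum_{0\le s<n_C}\phi_C(s).$$

**Theorem 4.** KL-UCB-N has $R(T)\le(1+o(1))\Phi$. Every consistent algorithm has regret at least $(1-o(1))\Phi$ on average over the permutations of the means within each clique.

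A clique whose arms all have mean $\mu$ and gap $\Delta>0$ contributes $\Delta\lceil n(L,\ln|C|;\mu,\mu_1)\rceil$ to $\Phi$. With (3), this gives the formula in the introduction. Taking $\alpha\to\infty$ equal cliques shows that the constant in Corollary 1(c) is exact.

**Proposition 1.** Fix $c>0$ and $0<\mu<\mu_1<1$, and put $\Delta=\mu_1-\mu$. Let the best arm be isolated, and let $\lceil T^c\rceil$ arms of mean $\mu$ form a clique. Then $R(T)/\ln T$ converges to $\Delta\,n(1,c;\mu,\mu_1)$ for KL-UCB-N, and to $\Delta\,\tilde n(1,c;\mu,\mu_1)$ for TS-N.

So TS-N is optimal on these problems if and only if $c\le\gamma(\mu,\mu_1)$. As $\Delta\to0$, the threshold tends to 1. For $c>1$, the ratio of the two limits then tends to $2(1+c)/(1+\sqrt c)^2$.

### 6.3 GENERAL GRAPHS

To match Theorem 3 we direct the exploration with a *plan* $w\ge0$.

**Algorithm 3 (KL-UCB-P).** The inputs are $T$, $w$ and $\epsilon>0$. Let $W_j(\cdot)$ be independent Poisson processes with rates $w_j$. Indices use all observations and the level $F$ in place of $f(t)$. In stage $k=0,1,\dots$:

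1. Pull each arm $j$ until its step 1 pulls over all stages total $W_j((1+\epsilon)^k)$.
2. Choose an arm with the largest index, and pull it for as long as its index remains largest.

Define the graph quantity
$$\Gamma=\min\Big\{\sum_jw_j:\ w\ge0,\ \pi>0,\ \sum_{i=1}^K\pi_i\le1,\ w(\mathcal N_i)\ge\Big(\sqrt L+\sqrt{\ln\tfrac1{\pi_i}}\Big)^2\ \ \forall i\Big\}.$$

**Theorem 5.** Fix a sufficiently small $\epsilon>0$. The following hold for large $T$.

(a) There is a plan, depending on the instance, for which KL-UCB-P is consistent and $R(T)\le(1+O(\epsilon+\Delta_{\max}))V+O(1)$.

(b) Let the plan attain $\Gamma$, so that it depends only on the graph and $T$. Then KL-UCB-P is consistent. Suppose also that all sub-optimal arms have mean $\mu$ and gap $\Delta\to0$, and that $\Gamma/(\ln(KT)\ln(1/\Delta))\to\infty$. Then
$$R(T)\le(1+O(\epsilon))V,\qquad V=(1+o(1))\,\frac{2\mu(1-\mu)\,\Gamma}{\Delta}.$$

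Unlike in the case of fixed $K$, no single algorithm attains $V$ on all instances. Put a best arm of mean $3/4$ in a clique of $T$ arms, add one isolated arm, and give all sub-optimal arms mean $1/2$. The isolated arm accounts for all of $V$. For $s\le\frac12\log_2T$, with high probability some sub-optimal arm of $C_1$ has had only successes, so $\phi_{C_1}(s)=\Omega(1)$. Hence $\Phi\ge(1+\Omega(1))V$, and Theorem 4 applies.

## 7 CONCLUSION AND OPEN PROBLEMS

We have found the exact joint cost of the horizon and the clique size. KL-UCB-N pays this cost without knowing either quantity, whereas TS-N overpays on very large cliques.

Several questions are not settled here. Corollary 1(b) retains the factor $1+\ln\alpha$. On general graphs with gaps of constant size, Theorems 3 and 5 differ by a factor $1+O(\Delta_{\max})$, which comes from rounding the plan. We also do not give an efficient method for computing $\Gamma$.

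## A PROOFS

We use the following known facts. In (F1) and (F2), $\hat\mu_s$ is the average of $s$ i.i.d. variables in $[0,1]$ with mean $\mu$.

**(F1)** The maximal Chernoff inequality: $\mathbb P(\exists s'\ge s:\hat\mu_{s'}\ge x)\le e^{-s\,d(x,\mu)}$ for $x>\mu$.

**(F2)** For $t\ge2$ and $\delta>1$, $\mathbb P(\exists s\le t:s\,d^+(\hat\mu_s,\mu)>\delta)\le e\lceil\delta\ln t\rceil e^{-\delta}$. This is Theorem 10 of Garivier and Cappé (2011), with sampling stopped at the first violation.

**(F3)** After $k$ successes in $s$ trials, the Beta posterior gives $(y,1]$ the mass $\mathbb P(\mathrm{Bin}(s+1,y)\le k)$. This mass lies between $(1-y)\,\mathbb P(\mathrm{Bin}(s,y)=k)$ and $e^{-s\,d^+(k/s,y)}$.

**(F4)** If $p_s$ is that mass after $s$ Bernoulli$(\mu)$ trials and $0<y<\mu$, then $\sum_{s\ge0}\mathbb E[1/p_s-1]=O((\mu-y)^{-4})$. This follows by summing Lemma 2.9 of Agrawal and Goyal (2017), as in Lemma 8 of Hu, Mehta and Pan (2019).

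**(F5)** By Stirling's formula, $\mathbb P(\mathrm{Bin}(s,p)=\lceil sx\rceil)\ge c_\kappa e^{-s\,d(x,p)}/(s+1)$ for $x,p\in[\kappa,1-\kappa]$, with $c_\kappa>0$.

### A.1 Proofs of Theorem 1 and Corollary 1

**Lemma 1.** Call some rounds *ordinary*. Suppose that for each $i\ne1$ and each integer $s>u_i$, the probability that $i$ is pulled in an ordinary round with $O_i(t)=s$ is at most $e^{-sz_i/u_i}$. Then:

- the sub-optimal pulls with $O_{I_t}(t)<u_{I_t}+1$ cost at most $\Lambda(u)+2H$;
- the other ordinary pulls of arm $i$ cost at most $\Delta_i(u_i/z_i)e^{-z_i}$ in expectation.

*Proof.* Process the pulls of the first kind in order. Give each the least layer $l\ge0$ not given to an earlier pull of an arm in $\mathcal N_{I_t}$. The arms in one layer are distinct and independent. Each blocking pull revealed $I_t$, so $l\le O_{I_t}(t)<u_{I_t}+1$. The total gap of layer $l$ is therefore at most the integrand of $\Lambda(u+2)$ at every $s\in[l,l+1)$. Finally,
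$$\Lambda(u+2)=\Lambda(u)+2\max_I\sum_{i\in I}\Delta_i\le\Lambda(u)+2H.$$

Arm $i$ is pulled at most once at each count. The second claim follows from $\sum_{s\ge u_i+1}e^{-sz_i/u_i}\le\int_{u_i}^\infty e^{-sz_i/u_i}ds$. ∎

Let $\tau_i=1+\sup\{s\ge0:s\,d^+(\hat\mu_{i,s},\mu_1)\le F\}$. If arm $i$ has index at least $\mu_1$ at count $s$ in some round $t\le T$, then $\tau_i>s$.

**Lemma 2.** Let $z>0$ and $u=n_i(F,z)$. For every integer $s>u$, we have $\mathbb P(\tau_i>s)\le e^{-sz/u}$, read as zero if $u=0$.

*Proof.* Take $u'\in(u,s)$, and choose $x\in(\mu_i,\mu_1)$ with $F\le u'd(x,\mu_1)$ and $z\le u'd(x,\mu_i)$. If $\tau_i>s$, then some $s'\ge s$ has $s'd^+(\hat\mu_{i,s'},\mu_1)\le F<s'd(x,\mu_1)$. This forces $\hat\mu_{i,s'}>x$. By (F1), the probability is at most $e^{-sz/u'}$. Let $u'\downarrow u$. ∎

*Proof of Theorem 1.* Call round $t$ ordinary if $U_1(t)\ge\mu_1$. By (F2), the expected number of other rounds is $O\big(\sum_t1/((t+2)\ln^2(t+2))\big)=O(1)$.

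In an ordinary round, the pulled arm has index at least $\mu_1$. So Lemma 2 verifies the hypothesis of Lemma 1 with $z_i=z(m_i)$. Since $F,z_i\ge1$, inequality (2) gives
$$\frac{u_i}{z_i}e^{-z_i}\le\frac{2F}{\Delta_i^2}\cdot\frac1{eFm_i}\le\frac1{m_i\Delta_i^2}.\tag{5}$$
This proves the theorem. ∎

*Proof of Corollary 1.* (a) Assign each arm to one clique $C$ containing it, and put $m_i=|C|$. An independent set meets each clique at most once. Hence $H\le\sum_C1/\Delta_C^{\min}$, and $\Lambda(u)$ is at most the sum over cliques of $\int_0^\infty\max_i\Delta_i\mathbf 1\{u_i>s\}ds$, the maximum being over the arms assigned to that clique.

Monotonicity of $n$ bounds this integral by the first entry of the minimum. For the second entry, let $a=(\sqrt F+\sqrt{z_C})^2/2$. By (2), $u_i>s$ implies $\Delta_i<\sqrt{a/s}$. Integrating $\sqrt{a/s}$ up to $a/(\Delta_C^{\min})^2$ gives $2a/\Delta_C^{\min}$.

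(b) Take $m_i=m$ and $a=(\sqrt F+\sqrt{z(m)})^2/2$. If $u_i>s$, then $\Delta_i<\sqrt{a/s}$ and $\Delta_i<a/(s\Delta_i)$. So the integrand of $\Lambda(u)$ is at most $\min\{\alpha\sqrt{a/s},\,aH/s\}$. It vanishes for $s\ge aH^2$, because $H\ge1/\Delta_{\min}$. Splitting the integral at $aH^2/\alpha^2$ gives $2aH(1+\ln\alpha)$.

(c) Take $m_i=K/\alpha$. ∎

### A.2 Proof of Theorem 2

Call round $t$ ordinary if $\theta_{I_t}(t)>\mu_1-\epsilon\Delta_{I_t}$.

*Rounds that are not ordinary.* We follow Agrawal and Goyal (2017). Fix $y\in(0,\mu_1)$ and condition on the history. Let $p=\mathbb P(\theta_1(t)>y)$. Independence of the draws gives
$$\mathbb P(I_t\ne1,\ \theta_{I_t}(t)\le y)\le(1-p)\,\mathbb P\Big(\max_{j\ne1}\theta_j(t)\le y\Big)\le\frac{1-p}{p}\,\mathbb P(I_t=1).$$
Arm 1 is pulled at most once at each count. By (F4), the expected number of such rounds is $O((\mu_1-y)^{-4})$.

For the arms with gaps in $[g,2g)$, apply this with $y=\mu_1-\epsilon g$. Their non-ordinary pulls cost $O(\epsilon^{-4}g^{-3})$. Summing over $g=\Delta_{\min},2\Delta_{\min},\dots$ gives the last term of the theorem.

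*Ordinary rounds.* Fix $i$, and write $\mu=\mu_i$, $y=\mu_1-\epsilon\Delta_i$, $z=z(m_i)$ and $u=\tilde u_i$. With $x^*$ and $\bar x$ as in Section 5.2 for $(F,z;\mu,y)$, put
$$x=\min\{x^*,\bar x\},\qquad b=\operatorname{logit}y-\operatorname{logit}x,\qquad \lambda=\frac{\operatorname{logit}x-\operatorname{logit}\mu}{b}\in(0,1].$$
In both cases of the definition of $\tilde n$,
$$u\,\big(d(x,\mu)+\lambda d(x,y)\big)=z+\lambda F.\tag{6}$$

Fix an integer $s>u$, and let $q=Te^{-s\,d^+(\hat\mu_{i,s},y)}$. By (F3), the probability of an ordinary pull of $i$ at count $s$ is at most
$$\mathbb P(q>1)+\sum_{t\le T}\mathbb P\big(O_i(t)=s,\ q\le1,\ \theta_i(t)>y\big)\le\mathbb E\min\{1,q\}\le\mathbb E\,q^\lambda.$$
Convexity of $d^+(\cdot,y)$ gives $d^+(v,y)\ge d(x,y)-b(v-x)$ for all $v$. Also, a Bernoulli$(\mu)$ variable $X$ satisfies $\mathbb Ee^{\lambda b(X-x)}=e^{-d(x,\mu)}$. Using (6) and $T\le e^F$,
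$$\mathbb E\,q^\lambda\le T^\lambda e^{-s(d(x,\mu)+\lambda d(x,y))}\le e^{-sz/u}.$$
So Lemma 1 applies. Since $u\le4(F+z)/\Delta_i^2$, inequality (5) holds with an extra factor 4. ∎

### A.3 Proof of Theorem 3

From now on, put $\bar s=2\ln(KT)/\Delta_{\min}^2$, which is at most $T^{o(1)}$. Write $O_i=O_i(T+1)$. We first show that (1) is stable under small changes of its arguments.

**Lemma 3.** Let $\kappa\le\mu<y\le1-\kappa$ and $A,z,A',z'\ge0$, and let $\epsilon$ be small enough in terms of $\kappa$. Suppose
$$|y'-y|\le\epsilon(y-\mu),\qquad A'\le A+\epsilon^2(A+z),\qquad z'\le z+\epsilon^2(A+z).$$
Then $n(A',z';\mu,y')\le(1+O(\epsilon))\,n(A,z;\mu,y)$.

*Proof.* We have $d(a,b)=(b-a)^2h(a,b)$, where
$$h(a,b)=\int_0^1\frac{r\,dr}{v_r(1-v_r)},\qquad v_r=(1-r)a+rb.$$
On $[\kappa/2,1-\kappa/2]^2$, the function $h$ is Lipschitz and takes values in $[2,2/\kappa]$.

Put $g=y-\mu$. Take any $x\in(\mu,y)$, and let $s=\max\{A/d(x,y),\,z/d(x,\mu)\}$. Then $A+z\le2sg^2/\kappa$.

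Set $\omega=4\epsilon/\sqrt\kappa$ and $x'=(1-\omega)x+\omega(\mu+y)/2$. Then
$$y'-x'\ge(1-\omega)(y-x)+\frac{\epsilon g}{\sqrt\kappa},\qquad x'-\mu\ge(1-\omega)(x-\mu)+\frac{\epsilon g}{\sqrt\kappa}.$$
The properties of $h$ now give
$$\sqrt{s\,d(x',y')}\ge(1-O(\epsilon))\sqrt A+\epsilon\sqrt{A+z}\ge(1-O(\epsilon))\sqrt{A'}.$$
In the same way, $\sqrt{s\,d(x',\mu)}\ge(1-O(\epsilon))\sqrt{z'}$. Take the infimum over $x$. ∎

**Lemma 4.** Run a consistent algorithm on a regular sequence. Let $\rho\ge T^{-o(1)}$, and let deterministic integers $s_i$ satisfy $\mathbb P(O_i\le s_i)\ge\rho$ for all $i\ne1$. Then there is $\pi>0$ with $\sum_{i\ne1}\pi_i\le1$ such that, uniformly in $i$,
$$s_i\ge(1-o(1))\,n_i\big(L,\ln\tfrac1{\pi_i}\big).$$

*Proof.* Since the arms are independent, we may draw their observation sequences independently in advance. The event $\{O_i\le s\}$ depends on the sequence of arm $i$ only through its first $s$ entries.

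Fix a small $\epsilon>0$ and put $L'=(1-\epsilon^2)L$. Let $\mathbb Q_i$ be the law obtained by changing $\mu_i$ to $y_i=\mu_1+\epsilon\Delta_i$. Any choice of $i$ for each $T$ gives a regular sequence, so the regret under $\mathbb Q_i$ is at most $T^{o(1)}$ uniformly in $i$. On $\{O_i\le\bar s\}$, that regret is at least $\epsilon\Delta_i(T-\bar s)$. Hence
$$\mathbb Q_i(O_i\le\bar s)\le T^{-1+o(1)}.\tag{7}$$

*Step 1: $s_i\,d(\mu_i,y_i)>L'$.* Let $s=\lfloor L'/d(\mu_i,y_i)\rfloor$, so that $s\le L/(2\Delta_i^2)\le\bar s$. The log-likelihood ratio of $\mathbb P$ to $\mathbb Q_i$ over $s$ observations of arm $i$ has mean at most $L'$. Its increments have range $O(\Delta_i)$. By Hoeffding's inequality, it exceeds $(1-\epsilon^2/2)L$ with probability at most $T^{-\Omega(\epsilon^4)}$. Changing measure and using (7),
$$\mathbb P(O_i\le s)\le T^{-\Omega(\epsilon^4)}+T^{-\epsilon^2/2+o(1)}<\rho$$
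for large $T$. Thus $s_i\ge s+1$, as required.

*Step 2: a lucky arm changes the pulls.* Let $J=\{i\ne1:s_i\le\bar s\}$. For $i\in J$, Step 1 gives $x_i\in(\mu_i,y_i)$ with $s_i\,d(x_i,y_i)=L'$. Put $z_i=s_i\,d(x_i,\mu_i)$.

Let $A_i$ be the event that the first $s_i$ entries of arm $i$ contain exactly $\lceil s_ix_i\rceil$ successes. By (F5),
$$\mathbb P(A_i)\ge T^{-o(1)}e^{-z_i},\qquad \mathbb Q_i(A_i)\ge T^{-o(1)}e^{-L'}.$$
Given $A_i$, those entries have the same law under $\mathbb P$ and $\mathbb Q_i$. Therefore
$$\mathbb P(O_i\le s_i\mid A_i)=\mathbb Q_i(O_i\le s_i\mid A_i)\le T^{-\epsilon^2+o(1)}\le\rho/2.\tag{8}$$

*Step 3: the pulls carry little information.* Let $Y$ be the list of sub-optimal pulls, followed by the symbol 1. This is a prefix-free word over $K$ symbols, of expected length at most $1+R(T)/\Delta_{\min}$. Its entropy is thus at most $(1+R(T)/\Delta_{\min})\ln K\le T^{o(1)}$.

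The list $Y$ determines every $O_i$. By (8), conditioning on $A_i$ moves the law of $Y$ by at least $\rho/2$ in total variation. Pinsker's inequality then bounds the mutual information from below:
$$\mathrm I(\mathbf 1_{A_i};Y)\ge\mathbb P(A_i)\,\rho^2/2.$$
The events $A_i$ are independent, so
$$\sum_{i\in J}\mathrm I(\mathbf 1_{A_i};Y)\le\mathrm I\big((\mathbf 1_{A_i})_{i\in J};Y\big)\le T^{o(1)}.$$
It follows that $\sum_{i\in J}e^{-z_i}\le T^{o(1)}$.

*Step 4: normalization.* For sub-optimal $i\notin J$, put $z_i=\ln K$. Then $s_i\ge n(L',z_i;\mu_i,y_i)$ for every $i\ne1$. This holds by (1) for $i\in J$, and by (2) otherwise.

Let $Z=1+\sum_{i\ne1}e^{-z_i}$ and $\pi_i=e^{-z_i}/Z$. Since $\ln Z=o(L)$, Lemma 3 with $2\epsilon$ and $\kappa/2$ gives $n_i(L,\ln(1/\pi_i))\le(1+O(\epsilon))s_i$. Let $\epsilon$ tend to zero slowly. ∎

*Proof of Theorem 3.* Let $w_j$ be the expected number of pulls of arm $j$, so that $\mathbb EO_i=w(\mathcal N_i)$. Take $\rho=1/L$ and $s_i=\lfloor w(\mathcal N_i)/(1-\rho)\rfloor$. Markov's inequality gives $\mathbb P(O_i\le s_i)\ge\rho$. By Lemma 4, $(1+o(1))w$ is feasible in (4). Its cost is $(1+o(1))R(T)$. ∎

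### A.4 Proof of Theorem 4

Permute the means uniformly within each clique, independently across cliques. Given the first $s$ reward vectors of $C$, let $\psi_{C,s}$ be the least posterior mean gap of an arm in $C$.

Every empirical leader attains this minimum. To see this, let arms $i,j$ have success counts $S_i\ge S_j$. Pair each assignment giving them means $a>b$, respectively, with the swapped assignment. The likelihood ratio is
$$\left(\frac{a(1-b)}{b(1-a)}\right)^{S_i-S_j}\ge1,$$
so the posterior mean of $i$ is at least that of $j$.

Hence $\mathbb E\psi_{C,s}=\phi_C(s)$, and Jensen's inequality shows that $\phi_C$ is nonincreasing. For $C\ne C_1$, (2) gives $n_C=\Omega(L/(\Delta_C^{\min})^2)$. Two consequences follow:

- the contribution of $C$ to $\Phi$ is $\Omega(L/\Delta_C^{\min})$;
- multiplying $n_C$ by $1\pm o(1)$ multiplies that contribution by $1\pm o(1)$.

*Upper bound.* Arms in one clique have equal counts. At a given positive count, the index is strictly increasing in the empirical mean. So KL-UCB-N always pulls a uniformly chosen leader of the clique it selects, and the pull of $C$ at count $s$ costs at most $\phi_C(s)$ in expectation. This handles $C_1$.

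For $C\ne C_1$, take a nearly optimal $\pi$ in the definition of $n_C$. Put $m_i=1/\pi_i$ and $u_i=n_i(F,z(m_i))$. By Lemma 3, $\max_{i\in C}u_i+1\le(1+o(1))n_C$. We bound the pulls at counts below $\max_{i\in C}u_i+1$ by $\phi_C$. By Lemma 1 and (5), the remaining ordinary pulls of $C$ cost at most $\sum_{i\in C}\pi_i/\Delta_i\le1/\Delta_C^{\min}$. The rounds that are not ordinary cost $O(1)$ in total. Summing gives $(1+o(1))\Phi$.

*Lower bound.* Let $T_C$ count the pulls of $C$. The posterior factorizes over cliques and does not depend on the sampling rule. Therefore the averaged regret is at least
$$\sum_C\sum_{s\ge0}\mathbb E\big[\psi_{C,s}\mathbf 1\{T_C>s\}\big]\ge\sum_C\sum_{s\ge0}\big(\phi_C(s)-\mathbb P(T_C\le s)\big)_+.$$

Apply Lemma 4 with $\rho=\Delta_{\min}/L$. For $i\in C$, take $s_i$ to be the least integer with $\mathbb P(T_C\le s_i)\ge\rho$. For $C\ne C_1$ and $s<(1-o(1))n_C$, this gives
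$$\mathbb P(T_C\le s)<\rho\le\phi_C(s)/L.$$
The conclusion is uniform over permutations, since any sequence of permuted instances is regular. So each such clique contributes a fraction $1-o(1)$ of its share of $\Phi$.

For $C_1$, consistency gives $\sum_{s\le\bar s}\mathbb P(T_{C_1}\le s)\le T^{-1+o(1)}$. Hoeffding's inequality gives
$$\sum_{s>\bar s}\phi_{C_1}(s)\le\sum_{s>\bar s}Ke^{-s\Delta_{\min}^2/2}=o(1).$$
Since $\Phi\to\infty$, the result follows. ∎

### A.5 Proof of Proposition 1

The upper bounds follow from Theorems 1 and 2 with $m_i=\lceil T^c\rceil$. Here we use that $n$ and $\tilde n$ are continuous and homogeneous of degree one in their first two arguments, and we let $\epsilon\downarrow0$ after $T\to\infty$.

On this graph, $V=\Delta\,n(L,\ln\lceil T^c\rceil;\mu,\mu_1)$. So Theorem 3 gives the lower bounds, except for TS-N with $c>\gamma=\gamma(\mu,\mu_1)$.

In that case, take $\bar x$ for the pair $(\mu,\mu_1)$, and fix $0<r<\tilde n(1,c;\mu,\mu_1)$. Then
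$$r\,d(\bar x,\mu)<\frac{(1+c)\gamma}{1+\gamma}<c.$$
Choose $y\in(\mu_1,1)$ and $\zeta\in(0,1)$ such that $c-r\,d(\bar x,\mu)-r\,d(\bar x,y)>\zeta-1$.

For $s\le rL$, let $M_s$ count the clique arms with exactly $\lceil s\bar x\rceil$ successes in their first $s$ observations. It is binomial, with mean at least $T^{c-r\,d(\bar x,\mu)-o(1)}$ by (F5). By Chebyshev's inequality and (F1), the following hold together with probability $1-o(1)$:

- $M_s\ge\frac12\mathbb EM_s$ for all $s\le rL$;
- $\hat\mu_{1,s}\le(\mu_1+y)/2$ for all $s\ge T/3$.

Consider a round $t>T/2$ in which the clique has count $s\le rL$ and both inequalities hold at the current counts. By (F3) and (F5), each of the $M_s$ arms draws a value above $y$ with probability at least $T^{-r\,d(\bar x,y)-o(1)}$. The draws are independent, so for large $T$ at least one does so with probability at least $T^{\zeta-1}$. By (F3), arm 1 draws a value at most $y$ with probability at least $1/2$.

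Summing over these rounds, the number $T_C$ of clique pulls satisfies
$$\mathbb ET_C\ge\tfrac14T^\zeta\big(\mathbb P(T_C\le rL)-o(1)\big).$$
Since $\mathbb ET_C=O(L)$, we conclude that $\mathbb P(T_C\le rL)\to0$. Thus $\liminf R(T)/L\ge\Delta r$. Let $r$ increase to $\tilde n(1,c;\mu,\mu_1)$. ∎

### A.6 Proof of Theorem 5

**Lemma 5.** There is $\beta=1+O(\epsilon+\Delta_{\max})$, not depending on the plan, with the following property. Suppose $\sum_jw_j\le T^{o(1)}$, and $(\sigma w,\pi)$ is feasible in (4) for some $0<\sigma\le T^{o(1)}$. Let $k_0$ be the least integer $k\ge0$ with $(1+\epsilon)^k\ge\beta\sigma$. Then KL-UCB-P has
$$R(T)\le(1+\epsilon)^{k_0}\sum_j\Delta_jw_j+O\!\left(\frac{k_0\ln(KT)}{\Delta_{\min}}\right)+O(1).$$

*Proof.* Put $z_i=\ln(1/\pi_i)+\epsilon^2L$ and $u_i=n_i(F,z_i)$. By Lemma 3, $u_i\le(1+O(\epsilon))\sigma w(\mathcal N_i)$. By (2), $z_i/u_i\le d(\mu_1,\mu_i)=O(\Delta_{\max}^2)$.

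Choose $\eta=O(\Delta_{\max})$ with $\eta^2/(2+2\eta)\ge\max_id(\mu_1,\mu_i)$. Then choose $\beta=(1+\eta)(1+O(\epsilon))$ so that $\beta\sigma w(\mathcal N_i)\ge(1+\eta)u_i$.

Call stage $k$ *complete* if $\sum_{j\in\mathcal N_i}W_j((1+\epsilon)^k)\ge\tau_i$ for all $i\ne1$. Let $k=k_0+l$ with $l\ge0$, and put $r=(1+\epsilon)^l$. The sum is Poisson with mean at least $(1+\eta)ru_i$. It is therefore at most $ru_i$ with probability at most
$$\exp\left(-\frac{\eta^2ru_i}{2+2\eta}\right)\le e^{-rz_i}.$$
By Lemma 2, $\mathbb P(\tau_i>\lfloor ru_i\rfloor+1)\le e^{-rz_i}$. Hence stage $k_0+l$ is incomplete with probability at most $2\sum_ie^{-rz_i}\le2T^{-r\epsilon^2}$.

By (F2), outside an event of probability $O(1/T)$, the index of arm 1 is always at least $\mu_1$. The exceptional event costs $O(1)$. Outside it, step 2 of a complete stage pulls arm 1 until the horizon. Step 2 of any other stage costs at most $M=\max_i\Delta_i\tau_i$. So, outside it, the sum of the gaps is at most
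$$\sum_j\Delta_jW_j((1+\epsilon)^{k_0})+k_0M+\sum_{l\ge0}\mathbf 1\{k_0+l\text{ is incomplete}\}\Big(M+\sum_jW_j((1+\epsilon)^{k_0+l+1})\Big).$$

Lemma 2 with $z=\ln(eK)$, inequality (2) and a union bound give $\mathbb P(M>1+r(F+z)/\Delta_{\min})\le e^{-r}$ for all $r\ge1$. Thus $(\mathbb EM^2)^{1/2}=O(\ln(KT)/\Delta_{\min})$. By Cauchy–Schwarz, the sum over $l$ has expectation at most
$$T^{o(1)}\sum_{l\ge0}(1+\epsilon)^l\,T^{-(1+\epsilon)^l\epsilon^2/2}=o(1).$$
Taking expectations of the first two terms finishes the proof. ∎

*Proof of Theorem 5.* Suppose a plan has total mass at most $T^{o(1)}$ and satisfies $w(\mathcal N_i)\ge1$ for every $i$. Then KL-UCB-P is consistent. Indeed, on any regular sequence, Lemma 5 applies with uniform $\pi$ and with $\sigma$ equal to that sequence's $\bar s$.

(a) Take a feasible pair in (4) of cost at most $V+1$, and put $\pi_1=0$. Modify it in three steps:

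1. Replace each $\pi_i$ by $\pi_i/2+1/(2K)$.
2. Multiply the plan by $1+o(1)$, which restores feasibility by Lemma 3.
3. Set its first coordinate to $\bar s$. By (2), this coordinate alone satisfies every constraint in which it appears.

The resulting plan $w^*$ is feasible and costs at most $(1+o(1))(V+1)$. Theorems 1 and 3 give $V\le T^{o(1)}$, so its total mass is at most $T^{o(1)}$. By (2), $w^*(\mathcal N_i)\ge1$ for all $i$ and large $T$. Run the algorithm with the plan $\beta w^*$, and apply Lemma 5 with $\sigma=1/\beta$. Then $k_0=0$, which proves (a).

(b) A maximal independent set and uniform $\pi$ show that $\Gamma\le2\alpha\ln(KT)$. Every neighborhood has mass at least $L$, so the algorithm is consistent.

By (3), the plan becomes feasible in (4) when multiplied by some $\sigma=(1+o(1))\,2\mu(1-\mu)/\Delta^2$. Hence $V\le\sigma\Delta\Gamma$. In Lemma 5 we have $k_0=O(\epsilon^{-1}\ln(1/\Delta))$, so the assumption on $\Gamma$ yields
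$$R(T)\le(1+O(\epsilon))\,\sigma\Delta\Gamma.$$

Conversely, (3) shows that $(1+o(1))w^*/\sigma$ is feasible in the program defining $\Gamma$. The constraint for arm 1 holds because $\pi_1=1/(2K)$ and $\bar s/\sigma\ge(4-o(1))\ln(KT)$. Therefore
$$\sigma\Delta\Gamma\le(1+o(1))(V+1+\Delta\bar s).$$
Since $1+\Delta\bar s=o(\sigma\Delta\Gamma)$, we conclude that $V=(1+o(1))\,\sigma\Delta\Gamma$. ∎
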